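# On the Choice of the Regularization Parameter in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program can be solved exactly by a single quadratic regularization, provided that a parameter $r$ exceeds a threshold which is not known in advance. We determine the size of this threshold when only the right-hand side and the cost vector are randomly perturbed. Let the constraint matrix be any $m\times n$ matrix of rank $m$ with columns of norm at most one, let the perturbations be independent Gaussians of standard deviation $\sigma$, and let $X\ge\sigma$. Outside an event of probability $\delta$, a parameter of order
$$\delta^{-1}\,m\,(X/\sigma)^{3/2}\log^{3/4}(n/\delta)$$
is exact whenever the perturbed program has a solution of $\ell_1$-norm at most $X$. For fixed $\delta<1/3$, and for $m$ between a polylogarithm of $X/\sigma$ and roughly $X/\sigma$, this is best possible up to logarithmic factors. In the same setting, with normalized costs, the Newton-type method of Kanzow, Qi and Qi finds the exact solution in polynomially many iterations with high probability. For zero-one polytopes with centered Gaussian costs and large Gaussian width, we also find the limit distribution of the threshold.

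**Key Words.** Linear programs, minimum norm solution, exact regularization, smoothed analysis, Newton method, finite termination.

## 1 Introduction

We study the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m<n$. If (1) is solvable, we write $x^*$ for its solution of least Euclidean norm. For $r>0$, let $x(r)$ solve
$$\min\ c^Tx+\frac1{2r}\|x\|^2\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{2}$$
By a theorem of Mangasarian and Meyer [13], there is a smallest number $R\ge0$ such that $x(r)=x^*$ for all positive $r\ge R$. We call $R$ the *threshold*.

Building on Smith and Wolkowicz [14], Kanzow, Qi and Qi [11] compute $x(r)=[A^T\lambda-rc]_+$ from a minimizer $\lambda$ of
$$f(\lambda):=\tfrac12\|[A^T\lambda-rc]_+\|^2-b^T\lambda. \tag{3}$$
They minimize $f$ by a Newton-type method which terminates finitely under a nondegeneracy condition; see also Mangasarian [12]. Their paper leaves open how $r$ should be chosen, and it gives no bound on the number of iterations.

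The threshold can be characterized by a Lagrange multiplier, see Friedlander and Tseng [8]. For polytopes, González-Sanz and Nutz [9] express it as a maximum over the vertices. Both descriptions involve the unknown solution. In fact, norms alone cannot control $R$: minimizing $x_1+(1+\varepsilon)x_2$ subject to $x_1+x_2=1$, $x\ge0$ gives $R=1/\varepsilon$. We therefore ask how large $R$ can be after a small random change of the data.

**Assumption 1.1** *The matrix $A$ is fixed, and its columns satisfy $\|a_j\|\le1$. The components of $b$ and $c$ are independent normal variables with arbitrary means and with standard deviations $\sigma_b>0$ and $\sigma_c>0$, respectively.*

The matrix is not perturbed, so it may be sparse, structured or badly conditioned. Our main result (Theorem 2.3) says that, for $X\ge\sigma_b$ and outside an event of probability $\delta$,
$$\|x^*\|_1\le X\quad\Longrightarrow\quad R\le\frac{500\,m\,X^{3/2}\,(2\ln(4n/\delta))^{3/4}}{\delta\,\sigma_c\sqrt{\sigma_b}}. \tag{4}$$
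No condition number of $A$ appears, and the number of variables enters only through a logarithm. Theorem 3.2 shows that the powers of $m$, $X$, $\sigma_b$ and $\sigma_c$ are attained simultaneously, up to logarithmic factors. These results concern the perturbed program, whose solution is almost surely unique if it exists.

The closest earlier work is the average-case analysis of Friedlander, Kubal, Plan and Scott [7]. For a fixed feasible set and a standard normal cost vector, they estimate the probability of exactness through Gaussian measures of shifted normal cones. We adopt this point of view. For a fixed feasible set, however, there is no polynomial bound which holds uniformly in $A$, as we shall see in Section 3.

The smoothed analyses of termination and conditioning in [6, 15] perturb every entry of $A$. The isolation estimates of Beier and Vöcking [4] apply to discrete problems. Bach and Huiberts [3] and Bach, Black, Huiberts and Kafer [2] bound the number of simplex pivots, in the latter paper without perturbing the matrix. From them we take the idea that noise in the right-hand side keeps a fixed proportion of the vertices away from degeneracy, which also produces a square root in their bounds. Further sources of ideas are named where we use them.

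Section 2 proves (4), and Section 3 gives the matching examples. Section 4 computes the distribution of $R$ for zero-one polytopes. Section 5 bounds the inverse of the optimal basis matrix and the number of iterations of the method from [11]. Section 6 lists some open questions.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $e$, the indicator vector of an index set $S$ is $\mathbf 1_S$, and $[x]_+$ is the componentwise positive part of $x$. The means of $b$ and $c$ are $\bar b$ and $\bar c$. Finally, $\mathcal E_X$ is the event that (1) is solvable and $\|x^*\|_1\le X$.

## 2 Choice of the Parameter

The optimality condition for (2) shows that
$$x(r)=x^*\iff(rc+x^*)^T(x-x^*)\ge0\ \text{ for all feasible }x. \tag{5}$$

A basis $B$ determines the vectors $x_B=A_B^{-1}b$, $y=A_B^{-T}c_B$ and $s=c-A^Ty$. We call $B$ *strict* if $x_B>0$ and $s_j>0$ for all $j\notin B$. In this case the basic solution is the only solution $x^*$ of (1), and $B$ is its support. Hence there is at most one strict basis. We write $y^*$ for its dual vector.

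Under Assumption 1.1, almost surely no basis has a vanishing basic variable or a vanishing nonbasic reduced cost. Thus, almost surely, (1) has a strict basis whenever it is solvable.

For $j\notin B$, let $g^j$ be the edge direction with $g^j_j=1$, $g^j_B=-A_B^{-1}a_j$ and all other components zero. Then $c^Tg^j=s_j$. We put
$$\alpha:=\min_{j\notin B}\ s_j/\|g^j\|.$$
For a given basis, this number does not depend on $b$.

**Lemma 2.1** *Let $B$ be strict. Then the cost vectors for which $x^*$ is optimal form the cone $\{c'\mid (c')^Tg^j\ge0\ \ \forall j\notin B\}$, and $\alpha$ is the distance from $c$ to its boundary. Moreover,*
$$c^T(x-x^*)\ge\alpha\|x-x^*\|\ \text{ for all feasible }x,\qquad R\le\|x^*\|/\alpha.$$

**Proof.** Since $x_B^*>0$, each $g^j$ is a feasible direction at $x^*$. Every feasible $x$ satisfies $x-x^*=\sum_{j\notin B}x_jg^j$. This gives the description of the cone and of $\alpha$. It also gives
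$$c^T(x-x^*)=\sum_{j\notin B}x_js_j\ge\alpha\sum_{j\notin B}x_j\|g^j\|\ge\alpha\|x-x^*\|.$$
The bound on $R$ now follows from (5). $\square$

We therefore have to show that $c$ is rarely close to the boundary of its cone. There may be exponentially many cones, so we treat them all at once. We translate them so that gaps open between them, and we show that little probability is available to fill these gaps. A translation of this kind appears in Ta-Shma's proof of the isolation lemma [16].

**Lemma 2.2** *Fix $b$ and numbers $Y,\eta,\varepsilon>0$. Call a vertex $v$ of the feasible set good if $\|v\|_1\le Y$ and $v$ has $m$ positive components, each at least $\eta$. Let $\mathcal B$ be the set of all $c$ for which (1) has a strict basis, $x^*$ is good, and $\alpha<\varepsilon$. Then*
$$\Pr[c\in\mathcal B]\le42\sqrt{2\ln(2n)}\ \frac{\varepsilon}{\sigma_c}\sqrt{\frac{mY}{\eta}}.$$

**Proof.** We may assume that a good vertex exists, so that $Y\ge m\eta$. Consider the polytope
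$$P:=\{x\mid Ax=b,\ x\ge0,\ e^Tx\le3Y\}.$$
Its vertices have at most $m+1$ positive components. For a vertex $v$ of $P$, let $C_v$ be the cone of costs which are minimized over $P$ at $v$. The interiors of these cones partition $\mathbb R^n$ up to a null set. A good vertex is a vertex of $P$, and its cone is the one in Lemma 2.1.

*Step 1: A separation inequality.* For a vertex $v$ of $P$ with support $S$, put
$$\chi(v):=v+\frac Ym\mathbf 1_S.$$
Then $\|\chi(v)\|_1\le5Y$. If $v'\ne v$ is another vertex, with support $S'$, we have
$$(v-v')^T(\chi(v)-\chi(v'))=\|v-v'\|^2+\frac Ym\Big(\sum_{i\in S\setminus S'}v_i+\sum_{i\in S'\setminus S}v_i'\Big)>0. \tag{6}$$
Let $\Delta:=\sqrt{Y\eta/m}$, and note that $\Delta\le Y/m$. We claim that
$$(v-v')^T(\chi(v)-\chi(v'))\ge\Delta\|v-v'\|\qquad\text{if }v\text{ is good}. \tag{7}$$

If $S\not\subseteq S'$, the expression (6) is at least $\|v-v'\|^2+\Delta^2$, and (7) follows. If $S\subseteq S'$, then $v-v'$ is a nonzero element of $\ker A$ supported on $S'$. Since $v'$ is a vertex of $P$, this forces $e^Tv'=3Y$. Hence
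$$\|v-v'\|\ge2Y/\sqrt{m+1}\ge\Delta,$$
and (7) again follows from (6).

*Step 2: Disjoint translates.* Put $h:=2\varepsilon/\Delta$. Let $\hat C_v$ be the open $\varepsilon$-neighbourhood of $C_v$ if $v$ is good, and the interior of $C_v$ otherwise. We claim that the sets $\hat C_v-h\chi(v)$ are pairwise disjoint.

Suppose that $c-h\chi(v)=c'-h\chi(v')$ with $c\in\hat C_v$, $c'\in\hat C_{v'}$ and $v\ne v'$. Then
$$h\,(v-v')^T(\chi(v)-\chi(v'))=c^T(v-v')+(c')^T(v'-v).$$
If neither vertex is good, the right-hand side is nonpositive, contrary to (6). Otherwise it is less than $2\varepsilon\|v-v'\|=h\Delta\|v-v'\|$, contrary to (7).

*Step 3: Reflection.* Let $c\in\mathcal B$, with optimal vertex $v$. Let $j$ be the first index attaining the minimum in the definition of $\alpha$, and put
$$c^\sharp:=c-2\alpha\,g^j/\|g^j\|.$$
The midpoint of $c$ and $c^\sharp$ lies in $C_v$ and on the supporting hyperplane with normal $g^j$. It is therefore the projection of $c^\sharp$ onto $C_v$. Consequently, $c^\sharp\in\hat C_v\setminus C_v$, and $c$ is determined by $v$ and $c^\sharp$.

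Define
$$\Psi_0(c):=c-h\chi(v)\quad(c\in\operatorname{int}C_v),\qquad \Psi_1(c):=c^\sharp-h\chi(v)\quad(c\in\mathcal B\cap C_v).$$
By Step 2, these maps are injective and have disjoint images. Each consists of finitely many isometric pieces, so each preserves Lebesgue measure.

The vector $g^j$ has at most $m+1$ nonzero components, and $hY\ge2\varepsilon m$. Hence $\|c^\sharp-c\|_1\le2\varepsilon\sqrt{m+1}\le2hY$. Both maps therefore move points by at most
$$D:=7hY=14\,\varepsilon\sqrt{mY/\eta}$$
in the $\ell_1$-norm.

*Step 4: Comparison of densities.* Let $\varphi_c$ be the density of $c$, and put $\xi:=(c-\bar c)/\sigma_c$. For $\|u\|_1\le D$,
$$\frac{\varphi_c(c+u)}{\varphi_c(c)}=\exp\Big(-\frac{\xi^Tu}{\sigma_c}-\frac{\|u\|^2}{2\sigma_c^2}\Big)\ge1-\frac{\|\xi\|_\infty D}{\sigma_c}-\frac{D^2}{2\sigma_c^2}.$$
Since $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln(2n)}$, we obtain
$$1\ge\int\varphi_c(\Psi_0(c))\,dc+\int_{\mathcal B}\varphi_c(\Psi_1(c))\,dc\ge1+\Pr[c\in\mathcal B]-2\sqrt{2\ln(2n)}\,\frac D{\sigma_c}-\frac{D^2}{\sigma_c^2}.$$
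For $D\le\sigma_c$, this gives $\Pr[c\in\mathcal B]\le3\sqrt{2\ln(2n)}\,D/\sigma_c$. For $D>\sigma_c$, the same bound is trivial. $\square$

The noise in $b$ now removes the restriction to good vertices.

**Theorem 2.3** *Let Assumption 1.1 hold, and let $X\ge\sigma_b$ and $\delta\in(0,1)$. Put*
$$L:=\sqrt{2\ln(4n/\delta)},\qquad K:=\frac{500\,m\,L^{3/2}\sqrt X}{\delta\,\sigma_c\sqrt{\sigma_b}}. \tag{8}$$
*Outside an event of probability at most $\delta$, the following holds whenever $\mathcal E_X$ occurs: there is a strict basis, $\alpha\ge1/K$, and hence*
$$c^T(x-x^*)\ge\frac{\|x-x^*\|}{K}\ \text{ for all feasible }x,\qquad R\le K\|x^*\|\le KX.$$

**Proof.** Since $\|a_j\|\le1$, the inequality
$$\|A^T(b-\bar b)\|_\infty\le L\sigma_b \tag{9}$$
fails with probability at most $2ne^{-L^2/2}=\delta/2$.

Fix $c$. Let $\mathcal F_c$ be the set of all $b$ satisfying (9) for which there is a strict basis $B$ with $\|x^*\|_1\le X$ and $\alpha<1/K$. Put $\eta:=\sigma_b/(mL)$, and consider on $\mathcal F_c$ the piecewise translation
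$$b\mapsto b+\eta\sum_{i\in B}a_i.$$
It increases every basic variable by $\eta$, keeps $B$ strict, and leaves $\alpha$ unchanged. It is injective, because $B$ can be recovered as the strict basis of the image. Since $m\eta\le X$, the new optimal vertex is good for $\eta$ and $Y:=2X$.

By (9), this map multiplies the density of $b$ by at least
$$\exp\Big(-\frac{\eta mL}{\sigma_b}-\frac{\eta^2m^2}{2\sigma_b^2}\Big)=\exp\Big(-1-\frac1{2L^2}\Big)\ge\frac14.$$
Thus, for fixed $c$, the probability of $\mathcal F_c$ is at most four times the probability that there is a strict basis with a good vertex and $\alpha<1/K$.

We integrate over $c$, exchange the order of integration, and apply Lemma 2.2 for each $b$. This gives
$$\Pr[b\in\mathcal F_c]\le\frac{168\,L}{K\sigma_c}\sqrt{\frac{2m^2LX}{\sigma_b}}\le\frac\delta2.$$
The remaining assertions follow from Lemma 2.1. $\square$

The same event covers all convex regularizers. If $\psi:\mathbb R^n\to\mathbb R$ is convex and has a subgradient $u$ at $x^*$, the growth inequality in Theorem 2.3 shows that $x^*$ minimizes $c^Tx+\psi(x)/r$ over the feasible set for every positive $r\ge K\|u\|$.

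## 3 Optimality of the Bound

Our examples have two parts. A dense random program supplies an edge along which the cost grows very slowly. A short chain of equations then amplifies any movement along this edge. The chain is a folding construction of the kind used by Huiberts, Lee and Zhang [10] for lower bounds on smoothed shadows.

In this section, *with high probability* means with probability tending to one as the integer $\ell$ tends to infinity, uniformly in the other parameters.

**Lemma 3.1** *Let $d\ge1$ be an integer, $N=d\ell^2\le e^\ell$, $0<\tau\le\sqrt d$, and let $u\in\mathbb R^N$ satisfy $|u_j-1|\le1/\ell$ for all $j$. Let $G\in\mathbb R^{d\times N}$, $\beta\in\mathbb R^d$ and $\gamma\in\mathbb R^N$ have independent standard normal entries. Then, with high probability, the program*
$$\min\ \gamma^Tz\quad\text{s.t.}\quad Gz=\tau\beta,\ 0\le z\le u \tag{10}$$
*has a solution $z$ and a feasible direction $g$ at $z$ with $\|g\|=1$ and $0<\gamma^Tg\le d^{-3/2}$.*

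**Proof.** *Step 1: The optimal value.* Put $z^0:=\frac12e-\frac14\operatorname{sign}(\gamma)$ and
$$z^1:=z^0+G^+(\tau\beta-Gz^0),\qquad G^+:=G^T(GG^T)^{-1}.$$
Given $\gamma$, the matrix $G^+G$ projects onto a uniformly random subspace of dimension $d$. Hence $G^+Gz^0=\kappa z^0+z'$, where $\kappa\ge0$ has mean $d/N$ and $z'$ is rotationally invariant in $(z^0)^\perp$ with $\mathbb E\|z'\|^2\le d$. The vector $\tau G^+\beta$ is rotationally invariant in $\mathbb R^N$, with mean squared norm $\tau^2d/(N-d-1)\le d$.

A uniform unit vector in a subspace of dimension at least $N-1$ has mean squared maximum norm $O(N^{-1}\ln N)$. Since $dN^{-1}\ln N\le1/\ell$, it follows that $\|z^1-z^0\|_\infty\to0$ in probability. Thus, with high probability, $z^1$ is feasible and
$$\gamma^Tz^1=-\tfrac14\|\gamma\|_1+o(N)\le-0.19N.$$

If (10) is feasible, then almost surely it has a unique solution $z$ with the following properties. Exactly $d$ components, indexed by $B$, lie strictly between their bounds. The reduced cost $s=\gamma-G^Ty$ is zero on $B$, positive on $J:=\{j\mid z_j=0\}$, and negative elsewhere.

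Since $\|\mathbf 1_J-(e-z)\|^2\le d+N/\ell^2=o(N)$, we have, with high probability,
$$\gamma^T\mathbf 1_J=-\gamma^Tz+o(N)\ge N/6. \tag{11}$$

*Step 2: A small reduced cost.* Put $\varepsilon:=\ell/N$, and fix $G$ and $\beta$. Consider those $\gamma$ for which (11) holds and $s_j>\varepsilon$ for all $j\in J$. On this set, the piecewise translation $\gamma\mapsto\gamma-\varepsilon\mathbf 1_J$ preserves the unique solution and is therefore injective. It multiplies the density by
$$\exp\big(\varepsilon\gamma^T\mathbf 1_J-\varepsilon^2|J|/2\big)\ge\exp(\ell/6-1/2).$$
So this set has probability at most $\exp(1/2-\ell/6)$. With high probability, the index $j\in J$ of smallest reduced cost therefore satisfies $s_j\le\ell/N$.

*Step 3: The corresponding edge.* Put $F:=B\cup\{j\}$. Let $g$ be the unit vector in $\ker G$ which is supported on $F$ and has $g_j>0$. It is a feasible direction at $z$, and $\gamma^Tg=s_jg_j$. It remains to show that $g_j\le\ell/\sqrt d$ with high probability.

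For fixed $B$ and $J$, the equations $\tau\beta=Gz$ and $\gamma=G^Ty+s$ parametrize the data by $G$, $z_B$, $y$ and the nonbasic components of $s$. The Jacobian of this parametrization is $\tau^{-d}\det(G_B)^2$, and the range of $(z,y,s)$ does not depend on $G$. Conditional on $(B,J,z,y,s)$, the density of $G$ is therefore proportional to
$$\det(G_B)^2\,\varphi(G)\,\varphi(Gz/\tau)\,\varphi(G^Ty+s),$$
where $\varphi$ denotes standard normal densities. This conditioning fixes $j$, and we assume that $s_j\le\ell/N$.

Let $\mathcal A$ be the event $\|G_F^Ty\|\le3\sqrt N$. It holds whenever $\|\gamma\|\le2\sqrt N$, so it may be assumed at a cost of probability $o(1)$. Cramer's rule and the Cauchy–Binet formula give
$$\det(G_B)^2=g_j^2\det(G_FG_F^T).$$
Hence the conditional density, restricted to $\mathcal A$, has the form
$$g_j^2\,Q(G)\exp\big(-s_j(G^Ty)_j\big),$$
where $Q\ge0$ is invariant under $G_F\mapsto G_FO$ for every orthogonal matrix $O$ with $Oz_F=z_F$. On $\mathcal A$, the exponent has absolute value at most $3\ell/\sqrt N\le3$.

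Because $z_j=0$, the $j$th coordinate vector lies in the $d$-dimensional space $z_F^\perp\subset\mathbb R^F$. A coordinate of a uniform unit vector in $\mathbb R^d$ has second moment $1/d$ and fourth moment $3/(d(d+2))$. Averaging over $O$ thus yields
$$\int g_j^4\,Q\,dG\le\frac3d\int g_j^2\,Q\,dG\le\frac{3e^3}d.$$
The conditional expectation of $g_j^2$, restricted to $\mathcal A$, is consequently at most $3e^6/d$. By Markov's inequality, $g_j^2\le\ell^2/d$ with high probability. Then $\gamma^Tg\le\ell^2/(N\sqrt d)=d^{-3/2}$. $\square$

**Theorem 3.2** *There is an absolute constant $\sigma_0>0$ with the following property. Let $0<\sigma_b\le\sigma_0$, $\sigma_c>0$, $\ell:=\lceil\ln(1/\sigma_b)\rceil$, and*
$$3\ell^2\le M\le\frac1{\ell^2\sigma_b}.$$
*Then there is an instance satisfying Assumption 1.1 with $M/6\le m<n\le M$ such that, with probability at least $1/3$, the program (1) is solvable and*
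$$\|x^*\|_1\le8,\qquad R\ge\frac{M}{\ell^7\sigma_c\sqrt{\sigma_b}}.$$

**Proof.** Replacing $A$ by $A/2$ doubles both $x^*$ and $R$. It therefore suffices to find an instance with column norms at most $2$ and $\|x^*\|_1\le4$.

*Step 1: The instance.* Put
$$d:=\Big\lfloor\frac M{3\ell^2}\Big\rfloor,\quad N:=d\ell^2,\quad\mu:=\ell\sigma_b,\quad U:=\ell^2\sigma_b,\quad\theta:=\frac1{\ell^4\sqrt d}.$$
Let $k$ be the largest integer with $4^{-k}\ge3\mu$. Then $2\le k\le\ell$ and $2^k>(12\mu)^{-1/2}$.

The nonnegative variables are $t_0$, the pairs $p_i,q_i$ for $1\le i<k$, and $v,v'\in\mathbb R^N$. With the abbreviation $t_i:=p_i+q_i$, the equations are
$$\tfrac12t_{i-1}-p_i+q_i=b_i\quad(1\le i<k),\qquad\tfrac12t_{k-1}+\theta w^Tv=b_k, \tag{12}$$
$$v+v'=b',\qquad(\ell\sqrt d)^{-1}Gv=b''. \tag{13}$$
The right-hand sides have the means $\bar b_1=1$, $\bar b_i=4^{-i}$ for $2\le i\le k$, $\bar b'=Ue$ and $\bar b''=0$. The costs of $p_i$ and $q_i$ have mean $i\ell\sigma_c$. All other costs have mean zero.

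For the moment, $G\in\mathbb R^{d\times N}$ and $w\in\mathbb R^N$ are also random, with independent standard normal entries. The matrix has the required size and almost surely has full row rank. With high probability, all random entries lie within $\ell$ standard deviations of their means. The column norms are then at most $2$.

*Step 2: The chain.* Define multipliers for (12) by
$$y_1:=2c_{t_0},\qquad y_{i+1}:=2\min\{c_{p_i}+y_i,\ c_{q_i}-y_i\}.$$
The reduced cost of $t_0$ is zero. The reduced costs of $p_i$ and $q_i$ are nonnegative, and one of them is zero. Since $y_{i+1}$ differs from $2(i\ell\sigma_c-|y_i|)$ by at most $2\ell\sigma_c$, induction gives $|y_i|\le2i\ell\sigma_c$.

In each pair, keep a variable of zero reduced cost and set the other one to zero. For a given value $\omega$ of $\theta w^Tv$, the equations (12) become
$$t_{k-1}=2(b_k-\omega),\qquad t_{i-1}=2(b_i\pm t_i),$$
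where the signs depend only on the costs of the chain variables. If $|\omega|\le\mu$, backward induction shows that
$$0<t_i\le4^{-i}-2\mu\quad(1\le i<k),\qquad\tfrac32\le t_0\le\tfrac52. \tag{14}$$
Moreover, $|dt_i/d\omega|=2^{k-i}$. Hence $\Gamma:=\sum_{i=0}^{k-1}t_i\,dt_i/d\omega$ satisfies
$$|\Gamma|\ge2^k\Big(\frac32-\sum_{i\ge1}8^{-i}\Big)\ge2^k. \tag{15}$$
Its sign is that of $dt_0/d\omega$, and so depends only on the costs of the chain variables.

*Step 3: The solution.* We price out (12) with the multipliers $y_i$ and eliminate $v'$. The cost of $v$ becomes
$$c_v-c_{v'}-y_k\theta w=:S\gamma,\qquad S:=(2\sigma_c^2+y_k^2\theta^2)^{1/2}\le2\sigma_c.$$
Condition on $b'$ and on the costs of the chain variables, and put $\beta:=b''/\sigma_b$. We can write
$$w=\varrho\gamma+\sqrt{1-\varrho^2}\,w',\qquad|\varrho|=\frac{|y_k|\theta}S\le\frac2{\ell^2\sqrt d},$$
where $G,\beta,\gamma,w'$ are independent and standard normal.

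With $v=Uz$, minimizing $S\gamma^Tv$ subject to (13) is the program (10) with $u=b'/U$ and $\tau=\sqrt d/\ell$. Let $z$ and $g$ be given by Lemma 3.1. They do not depend on $w'$. With high probability, $|\gamma^Tz|\le2N$ and $|(w')^Tz|\le\ell\sqrt N$, so that
$$|\omega|=\theta U|w^Tz|\le\theta U(4+\ell^2)\sqrt d\le\mu.$$
Step 2 therefore extends $v$ to a feasible point. This point minimizes the Lagrangian with respect to (12), so it is the almost surely unique solution $x^*$. By (14), $\|x^*\|_1\le3+2NU\le4$.

*Step 4: The threshold.* Move $v$ in the direction $g$ and $v'$ in the direction $-g$, and let the chain follow. This defines a feasible direction $\hat g$ at $x^*$ with
$$0<c^T\hat g=S\gamma^Tg\le2\sigma_cd^{-3/2},\qquad(x^*)^T\hat g=\Gamma\theta\,w^Tg+(v-v')^Tg.$$
The variable $\operatorname{sign}(dt_0/d\omega)\,(w')^Tg$ is conditionally standard normal. It is at most $-1/4$ with probability greater than $0.4$. In that case, (15) gives $\Gamma w^Tg\le-2^k/5$ for large $\ell$.

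Furthermore, $|(v-v')^Tg|\le2U\sqrt N$, and $d\sigma_b\le1$ implies
$$\frac{2U\sqrt N}{2^k\theta}=2\ell^7\sigma_bd\,2^{-k}\le2\ell^7\sqrt{12\mu}\to0.$$
For small $\sigma_0$, all the preceding events hold together with probability at least $1/3$. Condition (5) then gives
$$R\ge\frac{-(x^*)^T\hat g}{c^T\hat g}\ge\frac{2^k\theta/6}{2\sigma_cd^{-3/2}}=\frac{2^kd}{12\ell^4\sigma_c}\ge\frac M{\ell^7\sigma_c\sqrt{\sigma_b}}.$$
By Fubini's theorem, we can fix an admissible pair $(G,w)$ for which the probability over $b$ and $c$ is still at least $1/3$. $\square$

Multiplying $b$ by a positive constant multiplies $x^*$, $\sigma_b$ and $R$ by that constant. Hence Theorem 3.2 also matches the dependence on $X$ in (4).

The theorem further shows that the noise in $b$ cannot be omitted. Take $M=3\ell^2$ and fix a suitable value of $b$. We obtain a fixed feasible set for which $\|x^*\|_1\le8$ and $R\ge e^{\Omega(\sqrt n)}/\sigma_c$ with probability at least $1/3$.

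## 4 Zero-One Polytopes

If all vertices are zero-one vectors, no perturbation of the constraints is needed, and the translation argument of Section 2 becomes an identity.

**Theorem 4.1** *Let the feasible set be a fixed polytope $P$ whose vertices lie in $\{0,1\}^n$ and have at most $k$ ones. Let $c=\bar c+\sigma\xi$ with $\xi$ standard normal, and let $w:=\mathbb E\max_{x\in P}\xi^Tx$ be the Gaussian width of $P$. Then, for $r>0$ and $h:=1/(\sigma r)$,*
$$\Pr[R\le r]=\mathbb E\exp\Big(h\,\xi^Tx^*-\frac{h^2}2\|x^*\|^2\Big)\ge\exp\Big(-hw-\frac{h^2k}2\Big). \tag{16}$$
*If $\bar c=0$, then also $\Pr[R\le r]\le\exp(-hw+h^2k/2)$. In particular, for $\bar c=0$ and any sequence of such polytopes with $w^2/k\to\infty$, the variable $w/(\sigma R)$ converges in distribution to a standard exponential variable.*

**Proof.** Let $C_v$ be the cone of costs for which the vertex $v$ is optimal. Since $v^T(x-v)\le0$ on $[0,1]^n$, we have $-v\in C_v$. Hence $C_v-v/r\subseteq C_v$. By (5), the event $R\le r$ is, up to null sets, the disjoint union of the events $c\in C_v-v/r$. Therefore
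$$\Pr[R\le r]=\sum_v\int_{C_v}\varphi_c(c-v/r)\,dc=\mathbb E\,\frac{\varphi_c(c-x^*/r)}{\varphi_c(c)},$$
which is the identity in (16). The inequality follows from Jensen's inequality and $\mathbb E\,\xi^Tx^*\ge-w$.

If $\bar c=0$, then $\xi^Tx^*=\min_{x\in P}\xi^Tx$ has mean $-w$ and is a $\sqrt k$-Lipschitz function of $\xi$. Every $\sqrt k$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbb E\,e^{h(F-\mathbb EF)}\le e^{h^2k/2}$, see [5, Theorem 5.5]. This gives the upper bound. Finally, the choice $h=t/w$ yields
$$\big|\ln\Pr[w/(\sigma R)\ge t]+t\big|\le\frac{t^2k}{2w^2}\qquad(t>0).\qquad\square$$

As an example, take the polytope of doubly stochastic $N\times N$ matrices. Then (2) is the quadratically regularized transport problem considered in [7, 9]. Here $k=N$ and $w\sim N\sqrt{2\ln N}$: the sum of the row maxima gives the upper estimate, and a greedy choice row by row gives the lower one. For standard normal costs, $N\sqrt{2\ln N}/R$ is therefore asymptotically standard exponential.

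## 5 Newton-type Method

To count iterations, we also need the curvature of $f$ at its minimizer, which is governed by $A_B^{-1}$. The matrix $A$ may have arbitrarily ill-conditioned bases. The next theorem shows that such bases are rarely optimal. Its proof uses an area argument for monotone maps, in the spirit of Alberti and Ambrosio [1].

**Theorem 5.1** *Let Assumption 1.1 hold, and let $X,Y>0$. Let $\mathcal G$ be the event that (1) has a strict basis $B$ with $\|x^*\|_\infty\le X$ and $\|y^*\|_\infty\le Y$. Then*
$$\mathbb E\big[\|A_B^{-1}\|_F^2\,;\ \mathcal G\big]\le\frac{mnXY}{\pi\sigma_b\sigma_c}.$$

**Proof.** Fix indices $i\le n$ and $l\le m$, and fix all data except $(b_l,c_i)$. For a basis $B\ni i$, let $\theta_B$ be the entry of $A_B^{-1}$ in column $l$ and in the row belonging to $x_i$. Let $\Omega_B\subseteq\mathbb R^2$ be the set on which $B$ is strict and $\mathcal G$ holds. On $\Omega_B$, the map
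$$(b_l,c_i)\mapsto(x_i^*,y_l^*)$$
is affine, with derivative $\operatorname{diag}(\theta_B,\theta_B)$.

We claim that different bases have disjoint images. Let $(x,y,s)$ and $(x',y',s')$ be the solutions at points of $\Omega_B$ and $\Omega_{B'}$, and suppose that $x_i=x_i'$ and $y_l=y_l'$. Then
$$-x^Ts'-(x')^Ts=(x-x')^T(s-s')=(x_i-x_i')(c_i-c_i')-(y_l-y_l')(b_l-b_l')=0.$$
Hence $x^Ts'=0$. Strictness gives $B\subseteq B'$, and so $B=B'$.

All images lie in $[0,X]\times[-Y,Y]$. Consequently,
$$\sum_{B\ni i}\theta_B^2\operatorname{area}(\Omega_B)\le2XY.$$
The density of $(b_l,c_i)$ is at most $1/(2\pi\sigma_b\sigma_c)$. Taking expectations and summing over the $mn$ pairs $(i,l)$ completes the proof. $\square$

A bound on the dual solution need not be assumed.

**Corollary 5.2** *Let Assumption 1.1 hold, let $X>0$ and $\delta\in(0,1)$, and put $Y:=2mX\,\mathbb E\|c\|_\infty/(\delta\sigma_b)$. Outside an event of probability at most $3\delta$, the event $\mathcal E_X$ implies that there is a strict basis $B$ with*
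$$\|y^*\|_1\le Y,\qquad\|A_B^{-1}\|^2\le\frac{mnXY}{\delta\sigma_b\sigma_c},\qquad\min_{i\in B}x_i^*\ge\frac{\delta\sigma_b}n.$$

**Proof.** Fix all data except $b_l$. Where it is finite, the optimal value is a convex piecewise linear function of $b_l$. Its derivative is $y_l^*$ wherever there is a strict basis. On $\mathcal E_X$, the optimal value lies in $[-V,V]$ with $V:=X\|c\|_\infty$.

A convex function has at most two monotone branches, so the integral of $|y_l^*|$ over these values of $b_l$ is at most $4V$. It follows that
$$\mathbb E\big[\|y^*\|_1\,;\ \mathcal E_X\big]\le\frac{4mX\,\mathbb E\|c\|_\infty}{\sqrt{2\pi}\,\sigma_b}\le\delta Y.$$
Markov's inequality gives the first bound. Together with Theorem 5.1, it also gives the second.

For the third bound, let $a_i\ne0$ and write $b=b^0+ta_i$ with $b^0\perp a_i$. Fix $b^0$ and $c$. The density of $t$ is at most $1/\sigma_b$. If a basis containing $i$ is strict for some $t$, it remains strict for all larger $t$, and $x_i^*-t$ stays constant. Thus at most one such basis occurs on this line. The event $0<x_i^*<\delta\sigma_b/n$ therefore has probability at most $\delta/n$, and we sum over $i$. $\square$

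We now recall Algorithm 3.3 of [11], with zero stopping tolerance. It has fixed parameters $\rho>0$, $p>1$ and $\beta,\zeta\in(0,1)$.

**Algorithm 5.3** *(Newton-type method of [11], started at $\lambda=0$)*

(S.1) If $\nabla f(\lambda)=0$, stop.

(S.2) Choose an element $H$ of the generalized Hessian of $f$ at $\lambda$, and try to solve $H\Delta=-\nabla f(\lambda)$. If the computed solution satisfies $\nabla f(\lambda+\Delta)=0$, stop with $\lambda+\Delta$. If there is no solution, or if it violates $\nabla f(\lambda)^T\Delta\le-\rho\|\Delta\|^p$, put $\Delta:=-\nabla f(\lambda)$.

(S.3) Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(\lambda+t\Delta)\le f(\lambda)+\zeta t\,\nabla f(\lambda)^T\Delta$. Replace $\lambda$ by $\lambda+t\Delta$, and return to (S.1).

Here $\nabla f(\lambda)=A[A^T\lambda-rc]_+-b$. This gradient is Lipschitz continuous with constant $\|A\|^2\le n$. In particular, $\|H\|\le n$.

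**Theorem 5.4** *Let Assumption 1.1 hold with $\sigma_b=\sigma_c=\sigma\le1$ and $\|\bar c\|_\infty\le1$. Let $X\ge1$ and $\delta\in(0,1)$, and choose $r:=2KX$ with $K$ from (8). Outside an event of probability at most $4\delta$, the following holds whenever $\mathcal E_X$ occurs: Algorithm 5.3 stops after at most*
$$\Big(\frac{nX}{\sigma\delta}\Big)^{C}$$
*iterations, at a point $\lambda$ with $[A^T\lambda-rc]_+=x^*$. The constant $C$ depends only on $\rho,p,\beta,\zeta$.*

**Proof.** Assume the conclusions of Theorem 2.3 and Corollary 5.2. Put
$$\lambda^*:=ry^*+A_B^{-T}x_B^*,\qquad x_{\min}:=\min_{i\in B}x_i^*,\qquad\mu:=\|A_B^{-1}\|^{-2}.$$
For $i\in B$ we have $a_i^T\lambda^*-rc_i=x_i^*$. For $j\notin B$, the inequality $s_j\ge\|g^j\|/K$ gives
$$a_j^T\lambda^*-rc_j=-(x^*)^Tg^j-rs_j\le-X\|g^j\|\le-x_{\min}.$$
Thus $[A^T\lambda^*-rc]_+=x^*$ and $\nabla f(\lambda^*)=0$.

The signs of $A^T\lambda-rc$ are constant on the open ball of radius $x_{\min}$ around $\lambda^*$. On this ball, $f$ is quadratic with Hessian $A_BA_B^T\succeq\mu I$. Hence $\lambda^*$ is the only stationary point of $f$, and the algorithm stops there as soon as an iterate lies in the ball. Outside the ball, convexity along rays from $\lambda^*$ gives $\|\nabla f(\lambda)\|\ge\mu x_{\min}$.

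Put $\omega:=\min\{1,\mu x_{\min}/n\}$ and $q:=\max\{1,p-1\}$, and consider an iteration which does not stop. For both kinds of search direction,
$$\|\Delta\|\ge\frac{\|\nabla f(\lambda)\|}n\ge\omega,\qquad\frac{-\nabla f(\lambda)^T\Delta}{\|\Delta\|}\ge\min\{1,\rho\}\,\omega^q.$$
By the Lipschitz continuity of $\nabla f$, the stepsize satisfies
$$t\ge\min\Big\{1,\ \frac{2\beta(1-\zeta)\,|\nabla f(\lambda)^T\Delta|}{n\|\Delta\|^2}\Big\}.$$
Each such iteration therefore decreases $f$ by at least $\kappa\,\omega^{2q}/n$, where $\kappa>0$ depends only on the parameters of the algorithm.

Since $f(0)-f(\lambda^*)\le\frac n2\|\lambda^*\|^2$, the number of iterations is at most
$$1+\frac{n^2\big(r\|y^*\|+X\|A_B^{-1}\|\big)^2}{2\kappa\,\omega^{2q}}.$$
We have $\mathbb E\|c\|_\infty\le1+\sqrt n$. By (8) and Corollary 5.2, each of $r$, $\|y^*\|$, $\|A_B^{-1}\|$ and $1/\omega$ is thus bounded by a fixed power of $nX/(\sigma\delta)\ge2$. This proves the claim. $\square$

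## 6 Concluding Remarks

After Gaussian perturbation of $b$ and $c$ alone, the parameter in the approach of [11] can be chosen in advance. One needs only the dimensions, the noise levels, the permitted failure probability and a bound on the norm of the solution. The rule is the same for every matrix with columns of norm at most one. For a constant failure probability below $1/3$, it is optimal up to logarithmic factors in the range of Theorem 3.2.

We have not optimized the constants, the logarithms or the exponent in Theorem 5.4, and the true smoothed iteration count of the Newton-type method remains open. Our results also do not select the minimum norm point among several solutions of an unperturbed program. The example in the introduction shows that a rule for that task must use more than norms and dimensions.

## References

[1] G. Alberti and L. Ambrosio: *A geometrical approach to monotone functions in $\mathbb R^n$.* Mathematische Zeitschrift 230, 1999, pp. 259–316.

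[2] E. Bach, A.E. Black, S. Huiberts and S. Kafer: *Beyond smoothed analysis: Analyzing the simplex method by the book.* Preprint, 2025.

[3] E. Bach and S. Huiberts: *Optimal smoothed analysis of the simplex method.* Proceedings of FOCS, 2025.

[4] R. Beier and B. Vöcking: *Typical properties of winners and losers in discrete optimization.* SIAM Journal on Computing 35, 2006, pp. 855–881.

[5] S. Boucheron, G. Lugosi and P. Massart: *Concentration Inequalities.* Oxford University Press, Oxford, 2013.

[6] J. Dunagan, D.A. Spielman and S.-H. Teng: *Smoothed analysis of condition numbers and complexity implications for linear programming.* Mathematical Programming 126, 2011, pp. 315–350.

[7] M.P. Friedlander, S. Kubal, Y. Plan and M.S. Scott: *Average-case thresholds for exact regularization of linear programs.* Preprint, 2025.

[8] M.P. Friedlander and P. Tseng: *Exact regularization of convex programs.* SIAM Journal on Optimization 18, 2007, pp. 1326–1350.

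[9] A. González-Sanz and M. Nutz: *Quantitative convergence of quadratically regularized linear programs.* arXiv:2408.04088, 2024.

[10] S. Huiberts, Y.T. Lee and X. Zhang: *Upper and lower bounds on the smoothed complexity of the simplex method.* Proceedings of STOC, 2023.

[11] C. Kanzow, H. Qi and L. Qi: *On the minimum norm solution of linear programs.* Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 155, 2000.

[12] O.L. Mangasarian: *A Newton method for linear programming.* Journal of Optimization Theory and Applications 121, 2004, pp. 1–18.

[13] O.L. Mangasarian and R.R. Meyer: *Nonlinear perturbation of linear programs.* SIAM Journal on Control and Optimization 17, 1979.

[14] P.W. Smith and H. Wolkowicz: *A nonlinear equation for linear programming.* Mathematical Programming 34, 1986, pp. 235–238.

[15] D.A. Spielman and S.-H. Teng: *Smoothed analysis of termination of linear programming algorithms.* Mathematical Programming 97, 2003, pp. 375–404.

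[16] N. Ta-Shma: *A simple proof of the isolation lemma.* Electronic Colloquium on Computational Complexity, Report TR15-080, 2015.
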